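\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bM}{\mathbf M}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\bG}{\mathbf G}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite Length and the Critical Extrapolation Parameter\\
of Bregman Proximal Dogleg Opportunistic Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies SHBB-PDOME, the proximal dogleg method of Zhao, Wang, Yuan,
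and Peng for a convex quadratic function plus a nonconvex regularizer. Its known
finite-length and rate theorems assume bounded iterates and three further
conditions on the trajectory. We remove these three conditions and replace
boundedness by the existence of one cluster point with the
Kurdyka--{\L}ojasiewicz (K{\L}) property. For piecewise linear-quadratic
regularizers, including the $\ell_0$ penalty, the iterates converge linearly
from every starting point. We then determine how much extrapolation the method
tolerates. When the safeguard steplength is at most an explicit fraction of the
smallest dogleg steplength, we obtain the critical extrapolation parameter in
closed form. Below it the convergence theorems hold. Above it, a least-squares
problem in $\R^5$ has a periodic orbit through a noncritical point. For longer
safeguard steps, we show that no positive threshold is valid for all problems,
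and we give an explicit problem-dependent one. In the published robust principal
component analysis setting, it raises the certified bound from less than
$3.2\times10^{-6}$ to $0.029$. The algorithm is not modified.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex sparse optimization; Opportunistic
majorization; Extrapolation; Finite length; Periodic orbits.

\section{Introduction}\label{sec:intro}
We study the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}Q(x):=s(x)+r(x),
\end{equation}
in which $s$ is quadratic with Hessian $\bM\succeq0$, the function
$r:\R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous, and possibly
nonconvex, and $Q$ is bounded below. Standard examples are sparse recovery with
the $\ell_0$ or $\ell_{1/2}$ penalty and robust principal component analysis
(RPCA).

Convergence of proximal methods for \eqref{eq:prob} is usually deduced from
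sufficient decrease, a relative error bound, and the K{\L} property
\cite{AB,ABS,FGP}. Under extrapolation, decrease is measured by the objective
plus a multiple of the squared last step \cite{iPiano,WCP}. Bonettini et al.\
\cite[Theorem~5]{BOPR} proved finite length of bounded sequences when the
relative error bound holds only at an auxiliary point. In the opposite
direction, periodic orbits have been used to delimit the admissible parameters
of momentum methods on smooth convex problems \cite{LRP,GDT,GTD}.

The proximal dogleg opportunistic majorization method of Zhou and Dai \cite{ZD}
compares a candidate built from a dogleg direction with a proximal gradient
safeguard. Extrapolation was added in \cite{ZWDP}. Zhao, Wang, Yuan, and Peng
\cite{ZWYP} added Barzilai--Borwein (BB) steplengths and a diagonal metric, which
gives SHBB-PDOME. Their paper is the closest to ours. The dogleg candidate uses a
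projected gradient, so its optimality condition contains a mismatch $e^k$.
Write $\Delta_k:=x^k-x^{k-1}$. Finite length is proved in
\cite[Theorem~3.2]{ZWYP} under four conditions:
(C1) the iterates are bounded;
(C2) a Lyapunov function is a K{\L} function;
(C3) $\sum_k\|e^k\|<\infty$; and
(C4) $\|\Delta_k\|=O(\|\Delta_{k+1}\|)$.
The rates in \cite[Theorem~3.3]{ZWYP} also need
$\|e^k\|=O(\|\Delta_{k+1}\|)$.

Both theorems restrict the extrapolation parameter $\zeta$ to a range on which
\begin{equation}\label{eq:old}
\zeta<\sqrt{(1-\gamma)\beta\tau_{\min}}.
\end{equation}
Here $\gamma$ scales the dogleg step, $\beta$ regularizes the Newton direction,
and $\tau_{\min}$ is the lower steplength bound. As noted in
\cite[Remark~3.2]{ZWYP}, this excludes two of the three experiments reported
there. To our knowledge, it was not known whether a restriction of this kind is
necessary.

\begin{table}[htbp]
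\centering\small
\caption{Guarantees for SHBB-PDOME. The safeguard steplength is $\eta$.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \cite{ZWYP} & This paper\\
\midrule
Conditions on $e^k$ and on step ratios & Required & None\\
Boundedness, general $r$ & Required & One cluster point suffices\\
Boundedness, $\ell_0$ penalty & Required & Proved, with a linear rate\\
Range of $\zeta$ as $\tau_{\min}\to0$ & Vanishes & Does not vanish\\
Range of $\zeta$ as $\beta\to0$ (least squares) & Vanishes & Does not vanish\\
Threshold when $\eta\le(1-\sqrt{1-\gamma})\tau_{\min}$ & Sufficient & Exact\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two analyses. We make three contributions.
\begin{itemize}
\item We prove finite length and convergence rates without (C3), (C4), or any
bound on $e^k$ (Theorems~\ref{thm:length} and~\ref{thm:rates}). Following the
auxiliary-point idea of \cite{BOPR}, we apply the K{\L} inequality at the
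safeguard candidate. For piecewise linear-quadratic $r$, no hypothesis on the
trajectory remains (Theorem~\ref{thm:plq}).

\item These results hold for all $\zeta$ below an explicit number
$\zeta_\star$. It stays away from zero as $\tau_{\min}\to0$ and, for
least-squares losses, as $\beta\to0$.

\item We show that this range is exact when
$\eta\le(1-\sqrt{1-\gamma})\tau_{\min}$, by constructing a periodic orbit for
every larger $\zeta$. When $\eta>\gamma\tau_{\min}$, every $\zeta>0$ fails on
some problem (Theorem~\ref{thm:critical}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the
convergence analysis and the counterexamples. Section~\ref{sec:exp} evaluates the
bounds at the parameters used in \cite{ZWYP}, and Section~\ref{sec:conc} lists
what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $\|x\|_{\mathbf W}^2:=x^\top\mathbf Wx$ for $\mathbf W\succeq0$, and
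$L_s:=\lambda_{\max}(\bM)$. The Fr\'echet and limiting subdifferentials are
denoted by $\hat\partial Q\subseteq\partial Q$. A point $x$ is critical if
$0\in\partial Q(x)$.

\begin{definition}[K{\L} property]
The function $Q$ has the K{\L} property at $x^\star$ if there are $\varsigma>0$
and a continuous concave $\psi:[0,\varsigma)\to[0,\infty)$, with $\psi(0)=0$ and
with $\psi'$ continuous and positive on $(0,\varsigma)$, such that
\[
\psi'\bigl(Q(x)-Q(x^\star)\bigr)\operatorname{dist}(0,\partial Q(x))\ge1
\]
for all $x$ near $x^\star$ with $0<Q(x)-Q(x^\star)<\varsigma$. The exponent is
$\theta\in[0,1)$ if $\psi(t)$ can be taken to be a multiple of $t^{1-\theta}$.
\end{definition}

A proper, lower semicontinuous, semialgebraic function has this property, with
some exponent, at each critical point \cite{ABRS}.

\begin{definition}[Piecewise linear-quadratic function]
We call $r$ piecewise linear-quadratic (PLQ) if
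$r=\min_i(r_i+\iota_{\mathcal C_i})$ over finitely many $i$. Here each $r_i$ is a
polynomial of degree at most two and $\iota_{\mathcal C_i}$ is the indicator
function of a closed convex polyhedron.
\end{definition}

Neither convexity nor continuity is required. The class contains the $\ell_0$,
capped $\ell_1$, SCAD, and MCP penalties, as well as sparsity constraints.

\subsection{The Safeguard Step as a Proximal Point Step}
Let $\bD\succ0$ be the fixed diagonal metric, denoted by $\mathbf M_{\mathrm d}$
in \cite{ZWYP}. Put $y^k:=x^k+\zeta\Delta_k$ and $g_k:=\nabla s(y^k)$. The
safeguard candidate $v^{k+1}$ minimizes
$r(x)+\ip{g_k}{x-y^k}+\frac1{2\eta}\|x-y^k\|_{\bD}^2$. Since $s$ is quadratic,
this means
\begin{equation}\label{eq:safe}
v^{k+1}\in\arg\min_x\Bigl\{Q(x)+\tfrac12\|x-y^k\|_{\bP}^2\Bigr\},
\qquad \bP:=\bD/\eta-\bM.
\end{equation}

\subsection{The Hybrid Dogleg Direction}
Let $\bar\tau:=1/(L_s+\beta)$. The hybrid steplength is
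\begin{equation}\label{eq:tau}
\tau_k:=\max\Bigl\{\tau_{\min},\min\bigl\{\rho_k\eta^{\rm st}_{k-1}
+(1-\rho_k)\tau^{\rm BB}_k,\ \bar\tau\bigr\}\Bigr\}.
\end{equation}
The adaptive weight $\rho_k$ lies in $[\rho_{\min},1]$, where $\rho_{\min}>0$.
The value $\eta^{\rm st}_{k-1}$ is stored at the previous iteration, and
$\tau_{-1}=\eta^{\rm st}_{-1}=\eta$. The number $\tau_k^{\rm BB}$ is a structured
BB steplength if $\Delta_k\ne0$ and
\begin{equation}\label{eq:curv}
\ip{\Delta_k}{\bD\bar y_{k-1}}>\eps_{\rm BB},\qquad
\bar y_{k-1}:=\bM\Delta_k
-6\frac{\ip{\nabla s(x^k)}{\Delta_k}}{\|\Delta_k\|^2}\Delta_k,
\end{equation}
and it equals $\tau_{k-1}$ otherwise. Here $\eps_{\rm BB}>0$, and $\bar y_{k-1}$
is the vector of \cite[Section~2.2]{ZWYP} for an affine residual. We shall not
need the BB formula or the update of $\rho_k$. Our convergence results hold for
every choice of $\tau_k\in[\tau_{\min},\bar\tau]$.

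For $g_k\ne0$ and $\mu\in[1,2]$, the dogleg direction is $-T_\mu g_k$, where
\[
T_\mu:=(2-\mu)\tau_kI+(\mu-1)(\bM+\beta I)^{-1}.
\]
Let $g_\mu$ be the orthogonal projection of $g_k$ onto the line spanned by
$T_\mu g_k$, and set
\begin{equation}\label{eq:local}
e_\mu:=g_\mu-g_k,\qquad
\eta_\mu:=\frac{\|T_\mu g_k\|^2}{\ip{g_k}{T_\mu g_k}},\qquad
\kappa_\mu:=\frac{\eta}{\gamma\eta_\mu}.
\end{equation}
Note that $\ip{e_\mu}{g_k}=-\|e_\mu\|^2$ and $e_1=0$.

\section{Main Results}\label{sec:main}
We recall the algorithm, prove convergence for $\zeta<\zeta_\star$, and then
examine the sharpness of this range.

\subsection{Algorithm Description}
SHBB-PDOME \cite[Algorithm~1]{ZWYP} starts from $x^{-1}=x^0$. With its stopping
criteria disabled, iteration $k$ is as follows.
\begin{enumerate}
\item Compute $y^k$, $g_k$, $\tau_k$, and $v^{k+1}$.
\item If $g_k\neq0$, run through
$\mathcal T:=\{1\}\cup\{1+2^{-i}:0\le i\le10\}$ in decreasing order. For each
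$\mu$, let $\tilde x$ minimize
$r(x)+\ip{g_\mu}{x-y^k}+\frac1{2\gamma\eta_\mu}\|x-y^k\|_{\bD}^2$, or
equivalently
\begin{equation}\label{eq:dog}
Q(x)+\ip{e_\mu}{x-y^k}+\frac{\kappa_\mu}{2\eta}\|x-y^k\|_{\bD}^2
-\frac12\|x-y^k\|_{\bM}^2.
\end{equation}
Accept the first $\mu$ for which $p:=\tilde x-y^k$ passes the majorization test
and the sign test
\begin{equation}\label{eq:accept}
\ip{e_\mu}{p}+\frac{\gamma\kappa_\mu}{2\eta}\|p\|_{\bD}^2\ge\frac12\|p\|_{\bM}^2,
\qquad \zeta\ip{e_\mu}{\Delta_k}\ge0.
\end{equation}
\item If some $\mu$ is accepted and $Q(\tilde x)\le Q(v^{k+1})$, set
$x^{k+1}=\tilde x$. Otherwise set $x^{k+1}=v^{k+1}$. Store
$\eta_k^{\rm st}=\eta_\mu$ if $\mu$ is accepted, and $\eta_k^{\rm st}=\eta$ if
none is.
\end{enumerate}
The tests \eqref{eq:accept} are those of \cite{ZWYP} after expanding $s$ around
$y^k$.

\subsection{Convergence Analysis}
The following assumptions are in force from now on.

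\begin{assumption}[Parameters]\label{ass:par}
We have $L_s,\beta,\eta>0$, $\gamma\in(0,1)$, $\zeta\in[0,1)$,
$0<\tau_{\min}\le\bar\tau$, and $\ell:=\eta\lambda_{\max}(\bD^{-1}\bM)<1$.
Moreover, $x^0\in\operatorname{dom}r$ and every subproblem has a minimizer.
\end{assumption}

\begin{assumption}[Spectral lower bound]\label{ass:sigma}
A number $\sigma\ge0$ is fixed. Either $\sigma=0$, or $s$ is bounded below and
every positive eigenvalue of $\bM$ is at least $\sigma$.
\end{assumption}

The condition $\ell<1$ says that $\bP\succ0$. It follows from the condition
$\eta<\lambda_{\min}(\bD)/L_s$ of \cite{ZWYP}. Assumption~\ref{ass:sigma} is no
restriction, since $\sigma=0$ is always allowed. A least-squares loss admits
$\sigma>0$ even when $\bM$ is singular. Define
\[
\eps:=1-\gamma,\quad b:=\frac{\eta(\sigma+\beta)}\gamma,\quad a:=\eps b,\quad
\bar b:=\frac\eta{\gamma\tau_{\min}},\quad \hat b:=\max\{1,\bar b\},\quad
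\varpi:=\frac{1-\ell}{1-\ell/\hat b}.
\]
Then $b\le\bar b$ and $1-\ell\le\varpi\le1$, with $\varpi=1$ if $\bar b\le1$.

\begin{lemma}[Bounds on the local steplength]\label{lem:step}
If $g_k\ne0$, then $\tau_k\le\eta_\mu\le1/(\sigma+\beta)$. In particular,
$b\le\kappa_\mu\le\bar b$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the range of $\bM$ if $\sigma>0$, and $\R^n$ otherwise. This
invariant subspace contains $g_k$. On it, the spectrum of $T_\mu$ lies in
$[\tau_k,1/(\sigma+\beta)]$, because $\tau_k\le\bar\tau$. Finally, $\eta_\mu$ is
the Rayleigh quotient of $T_\mu$ at $T_\mu^{1/2}g_k\in\mathcal V$.
\end{proof}

For $0<t<A$ and $B>0$, let
\[
\Phi_t(A,B):=\frac Bt+\frac A{A-t}.
\]
This function decreases in $A$ and increases in $B$. For
$0<t<\min\{a,\varpi\}$, put
\[
\Lambda(t):=\max\Bigl\{\Phi_t(1,1),\ \Phi_t(\varpi,\varpi),\ \Phi_t(a,b),\
\min\bigl\{\Phi_t(\eps\bar b,\bar b),\ t^{-1}+(1+\eps^{-1/2})^2\bigr\}\Bigr\},
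\]
and define
\begin{equation}\label{eq:zstar}
\zeta_\star:=\sup_{0<t<\min\{a,\varpi\}}\Lambda(t)^{-1/2}.
\end{equation}
This threshold will turn out to be exact when
\begin{equation}\tag{R}\label{eq:R}
\bar b<1\quad\text{and}\quad(1-b)(1-\bar b)\ge\eps b^2.
\end{equation}
Condition \eqref{eq:R} holds if $\bar b\le1/(1+\sqrt\eps)$, that is, if
$\eta\le(1-\sqrt{1-\gamma})\tau_{\min}$. Under \eqref{eq:R}, we set
\begin{equation}\label{eq:zc}
t_c:=\frac{2a}{1+a+\sqrt{(1+a)^2+4\gamma ab/(1-b)}},
\qquad \zeta_c:=\sqrt{t_c(1-t_c)}.
\end{equation}

\begin{proposition}[Explicit thresholds]\label{prop:explicit}\leavevmode
\begin{enumerate}
\item[(i)] Let $A:=\min\{a,\varpi\}$ and
$B:=\min\{\hat b,\,1+(1+\sqrt\eps)^2b\}$. Then
$\zeta_\star\ge\sqrt A/(\sqrt A+\sqrt B)$.
\item[(ii)] Under \eqref{eq:R}, we have $\zeta_\star\ge\zeta_c$. Moreover,
\begin{equation}\label{eq:tfacts}
0<t_c<\min\{a,\tfrac12\},\qquad \Phi_{t_c}(a,b)=\zeta_c^{-2},\qquad
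(a-t_c)^2<\eps t_c^2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $t<\eps b$, we have
$t^{-1}+(1+\eps^{-1/2})^2\le[1+(1+\sqrt\eps)^2b]/t$. By monotonicity of $\Phi_t$,
it follows that $\Lambda(t)\le\Phi_t(A,B)$. The minimum of the right-hand side
over $t\in(0,A)$ is $(\sqrt A+\sqrt B)^2/A$.

(ii) Write $t=t_c$. Then $t\le a/(1+a)<\min\{a,\frac12\}$, and $t$ solves
\begin{equation}\label{eq:quad}
(1-b)(1-t)(a-t)=(1-a)t^2.
\end{equation}
Direct computation gives
\begin{align*}
\Phi_t(1,1)-\Phi_t(a,b)&=\frac{1-b}t-\frac{(1-a)t}{(1-t)(a-t)}=0,\\
\Phi_t(\eps\bar b,\bar b)-\Phi_t(a,b)
&=(\bar b-b)\Bigl[\frac1t-\frac{\eps t}{(a-t)(\eps\bar b-t)}\Bigr].
\end{align*}
By \eqref{eq:quad} and \eqref{eq:R},
\[
a-t<\frac{t^2}{1-b}<\frac{\eps^2b^2}{1-b}\le\eps(1-\bar b).
\]
Hence $\eps\bar b-t=\eps(\bar b-b)+(a-t)<\eps(1-b)$, and so
$(a-t)^2\le(a-t)(\eps\bar b-t)<\eps t^2$. The bracket above is therefore
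negative. As $\varpi=1$, we obtain $\Lambda(t)=\Phi_t(1,1)=\zeta_c^{-2}$.
\end{proof}

\subsection{Lyapunov Descent and Criticality of Cluster Points}
We measure steps in the metric $\bG:=\bD/\eta-\bM/\hat b$. Diagonalizing $\bD$
and $\bM$ simultaneously shows that
\begin{equation}\label{eq:G}
\varpi\bG\preceq\bP\preceq\bG\preceq\bD/\eta,\qquad
\kappa\bD/\eta-\bM\preceq\kappa\bG\quad(0<\kappa\le\bar b).
\end{equation}

\begin{lemma}[Lyapunov descent]\label{lem:lyap}
Let $\zeta<\zeta_\star$. There are $c_1,c_2>0$ such that
$H_k:=Q(x^k)+c_1\|\Delta_k\|_{\bG}^2$ satisfies
\begin{equation}\label{eq:descent}
H_k-H_{k+1}\ge c_2\bigl(\|\Delta_k\|_{\bG}^2+\|\Delta_{k+1}\|_{\bG}^2\bigr),
\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $t$ with $\nu:=\zeta^2\Lambda(t)<1$. Put $u:=x^k-y^k=-\zeta\Delta_k$ and
$p:=x^{k+1}-y^k$, so that $\Delta_{k+1}=p-u$. We claim that
\begin{equation}\label{eq:claim}
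2\bigl(Q(x^{k+1})-Q(x^k)\bigr)+t\|p-u\|_{\bG}^2\le t\Lambda(t)\|u\|_{\bG}^2.
\end{equation}
For $A>t$ and any inner product norm, Young's inequality gives
\begin{equation}\label{eq:young}
B\|u\|^2-A\|p\|^2+t\|p-u\|^2\le t\,\Phi_t(A,B)\|u\|^2.
\end{equation}
The selection rule, and comparison with $x^k$ in \eqref{eq:safe}, give
\begin{equation}\label{eq:sandwich}
Q(x^{k+1})\le Q(v^{k+1})\le
Q(x^k)+\tfrac12\|u\|_{\bP}^2-\tfrac12\|v^{k+1}-y^k\|_{\bP}^2.
\end{equation}

\emph{Safeguard candidate.} Suppose $x^{k+1}=v^{k+1}$. In a suitable
$\bG$-orthonormal basis, $\bP$ is diagonal with entries
$\lambda_i\in[\varpi,1]$. Apply \eqref{eq:young} in each coordinate with
$A=B=\lambda_i$. The function $\lambda\mapsto\Phi_t(\lambda,\lambda)$ is convex
on $(t,\infty)$, so $\Phi_t(\lambda_i,\lambda_i)\le\Lambda(t)$. Together with
\eqref{eq:sandwich}, this proves \eqref{eq:claim}.

\emph{Dogleg candidate.} Suppose $x^{k+1}=\tilde x$. Compare $\tilde x$ with
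$x^k$ in \eqref{eq:dog}, and use \eqref{eq:accept} and \eqref{eq:G}:
\[
2\bigl(Q(x^{k+1})-Q(x^k)\bigr)
\le\frac{\kappa_\mu}\eta\|u\|_{\bD}^2-\|u\|_{\bM}^2
-\frac{\eps\kappa_\mu}\eta\|p\|_{\bD}^2
\le\kappa_\mu\bigl(\|u\|_{\bG}^2-\eps\|p\|_{\bG}^2\bigr).
\]
If $\|u\|_{\bG}^2\le\eps\|p\|_{\bG}^2$, we may replace $\kappa_\mu$ by $b$. Then
\eqref{eq:young} gives \eqref{eq:claim} with $\Phi_t(a,b)$ in place of
$\Lambda(t)$. Otherwise we may replace $\kappa_\mu$ by $\bar b$, which gives the
constant $\Phi_t(\eps\bar b,\bar b)$. In this second case we also have
$\|p-u\|_{\bG}\le(1+\eps^{-1/2})\|u\|_{\bG}$, while \eqref{eq:sandwich} gives
$2(Q(x^{k+1})-Q(x^k))\le\|u\|_{\bG}^2$. So the constant
$t^{-1}+(1+\eps^{-1/2})^2$ is valid too. This proves \eqref{eq:claim}.

The right-hand side of \eqref{eq:claim} equals $t\nu\|\Delta_k\|_{\bG}^2$. Hence
\eqref{eq:descent} holds with $c_1=t(1+\nu)/4$ and $c_2=t(1-\nu)/4$.
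\end{proof}

Since $Q$ is bounded below, $H_k$ decreases to a finite limit $H_\infty$. Put
\[
E_k:=H_k-H_\infty,\qquad \omega_k:=\sqrt{H_k-H_{k+1}}.
\]
Both sequences tend to zero.

\begin{lemma}[Residual bound at the safeguard point]\label{lem:res}
Let $\zeta<\zeta_\star$. Then $Q(v^{k+1})\to H_\infty$, and there are $C>0$ and
$w^{k+1}\in\hat\partial Q(v^{k+1})$ such that
\begin{align}
\|\Delta_k\|+\|\Delta_{k+1}\|+\|v^{k+1}-x^k\|+\|w^{k+1}\|&\le C\omega_k,
\label{eq:res1}\\
E_k&\le Q(v^{k+1})-H_\infty+C\omega_k^2.\label{eq:res2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, $\|\Delta_k\|$ and $\|\Delta_{k+1}\|$ are $O(\omega_k)$.
Thus $Q(x^k)$ and $Q(x^{k+1})$ both equal $H_k+O(\omega_k^2)$. By
\eqref{eq:sandwich}, so does $Q(v^{k+1})$, and $\|v^{k+1}-y^k\|=O(\omega_k)$.
Fermat's rule for \eqref{eq:safe} gives
$w^{k+1}:=\bP(y^k-v^{k+1})\in\hat\partial Q(v^{k+1})$. All implied constants are
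independent of $k$.
\end{proof}

The next result extends \cite[Theorem~3.1]{ZWYP} to our range of $\zeta$. As
there, we pass to the limit along safeguard points.

\begin{theorem}[Criticality of cluster points]\label{thm:cluster}
Let $\zeta<\zeta_\star$. Every cluster point $x^\star$ of $\{x^k\}$ is critical
and satisfies $Q(x^\star)=H_\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:res1}, $y^k$ and $v^{k+1}$ tend to $x^\star$ along a common
subsequence. Lower semicontinuity and \eqref{eq:safe} give
\[
Q(x^\star)\le H_\infty\le Q(x)+\tfrac12\|x-x^\star\|_{\bP}^2
\qquad\text{for all }x.
\]
Taking $x=x^\star$ yields $Q(x^\star)=H_\infty$. The inequality then shows that
$0\in\hat\partial Q(x^\star)$.
\end{proof}

\subsection{K{\L}-Based Convergence and Finite Length}

\begin{theorem}[Finite length]\label{thm:length}
Let $\zeta<\zeta_\star$. If $Q$ has the K{\L} property at some cluster point
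$x^\star$ of $\{x^k\}$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges
to the critical point $x^\star$. In particular, for semialgebraic $r$, either
this conclusion holds or $\|x^k\|\to\infty$.
\end{theorem}

\begin{proof}
If some $E_k$ vanishes, the sequence is eventually constant by
\eqref{eq:descent}. So assume that $E_k>0$ for all $k$. By Lemma~\ref{lem:res}
and Theorem~\ref{thm:cluster}, there are $k_0$ and $\delta>0$ with the following
property. If $k\ge k_0$ and $\|x^k-x^\star\|<\delta$, then $v^{k+1}$ lies in the
K{\L} neighborhood, $Q(v^{k+1})-Q(x^\star)<\varsigma$, and $E_k<\varsigma$.

For such $k$, \eqref{eq:res2} shows that either $2C\omega_k^2\ge E_k$ or
$Q(v^{k+1})-Q(x^\star)>E_k/2$. In the second case, the K{\L} inequality at
$v^{k+1}$ and \eqref{eq:res1} give $C\psi'(E_k/2)\omega_k\ge1$. In both cases,
\begin{equation}\label{eq:Psi}
\Psi'(E_k)\,\omega_k\ge1,\qquad\text{where }\Psi(E):=2\sqrt{2CE}+2C\psi(E/2).
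\end{equation}
Since $\Psi$ is concave,
\begin{equation}\label{eq:tele}
\|\Delta_{k+1}\|\le C\omega_k\le C\Psi'(E_k)(E_k-E_{k+1})
\le C\bigl(\Psi(E_k)-\Psi(E_{k+1})\bigr).
\end{equation}
Choose $k_1\ge k_0$ with $\|x^{k_1}-x^\star\|+C\Psi(E_{k_1})<\delta$. By
induction, $\|x^k-x^\star\|<\delta$ and \eqref{eq:tele} hold for all $k\ge k_1$.
Summation proves finite length, and the limit must be $x^\star$.
\end{proof}

\begin{theorem}[Rate of convergence]\label{thm:rates}
In Theorem~\ref{thm:length}, let $Q$ have K{\L} exponent $\theta$ at $x^\star$.
\begin{enumerate}
\item[(i)] If $\theta=0$ and $\zeta=0$, then $x^k=x^\star$ for all large $k$.
\item[(ii)] If $\theta\le1/2$, then $x^k\to x^\star$ R-linearly.
\item[(iii)] If $\theta>1/2$, then
$\|x^k-x^\star\|=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $w^{k+1}\to0$, the K{\L} inequality forces
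$Q(x^{k+1})\le Q(v^{k+1})\le H_\infty$ for large $k$. For $\zeta=0$,
\eqref{eq:claim} shows that $Q(x^k)$ decreases to $H_\infty$, strictly at each
nonzero step. Hence the steps eventually vanish.

(ii), (iii) We may assume that $E_k>0$ for all $k$. Let
$\vartheta:=\max\{\theta,\frac12\}$. By \eqref{eq:Psi} and \eqref{eq:tele}, there
is $c_3>0$ such that, for large $k$,
\[
E_k-E_{k+1}\ge c_3E_k^{2\vartheta},\qquad
\|x^k-x^\star\|\le C\Psi(E_k)=O(E_k^{1-\vartheta}).
\]
If $\vartheta=\frac12$, then $E_k$ decays geometrically. Otherwise, convexity of
$E\mapsto E^{1-2\theta}$ gives
$E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)c_3$. Hence
$E_k=O(k^{-1/(2\theta-1)})$.
\end{proof}

The local exponent $1/2$ is known for large classes of PLQ functions \cite{LP}.
To dispense with boundedness we need an estimate that is uniform in space, in the
spirit of the error bounds of Luo and Tseng \cite{LT}.

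\begin{theorem}[Linear convergence for PLQ regularizers]\label{thm:plq}
Let $\zeta<\zeta_\star$ and let $r$ be PLQ. For every
$x^0\in\operatorname{dom}r$, the sequence $\{x^k\}$ has finite length and
converges R-linearly to a critical point.
\end{theorem}

\begin{proof}
For each $k$, choose an index $i$ attaining the minimum that defines
$r(v^{k+1})$. Let $V$ be the affine hull of the face of $\mathcal C_i$ whose
relative interior contains $v^{k+1}$, and let $\varphi_k:=(s+r_i)|_V$. Near
$v^{k+1}$ in $V$ we have $Q\le\varphi_k$, with equality at $v^{k+1}$. Hence
$\nabla\varphi_k(v^{k+1})$ is the projection of the Fr\'echet subgradient
$w^{k+1}$ onto the subspace parallel to $V$. Its norm is at most $C\omega_k$.

There are finitely many possible functions $\varphi_k$. Let $\varphi$ be one that
occurs infinitely often. The range of the affine map $\nabla\varphi$ is closed,
so $\nabla\varphi(\bar v)=0$ for some $\bar v\in V$. With $\dagger$ denoting the
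pseudoinverse,
\[
\varphi(v)-\varphi(\bar v)
=\tfrac12\ip{\nabla\varphi(v)}{(\nabla^2\varphi)^\dagger\nabla\varphi(v)},
\qquad v\in V.
\]
Thus $Q(v^{k+1})=\varphi(\bar v)+O(\omega_k^2)$ whenever $\varphi_k=\varphi$, and
so $\varphi(\bar v)=H_\infty$. By \eqref{eq:res2}, there is $C'$ with
$E_k\le C'(E_k-E_{k+1})$ for all large $k$. Therefore $E_k$ decays geometrically,
and so does $\|\Delta_{k+1}\|\le C\sqrt{E_k}$. The limit is critical by
Theorem~\ref{thm:cluster}.
\end{proof}

\begin{remark}[Relation to the earlier theorems]
When $\bM$ is singular, the threshold of \cite[Lemma~3.5]{ZWYP} is
$\sqrt{\mathcal A}/(\sqrt{\mathcal A}+\sqrt{\mathcal B})$ with
\[
\frac{\mathcal A}{\mathcal B}
=\frac{\lambda_{\min}(\bD)}{\lambda_{\max}(\bD)}\cdot
\frac{\min\{\eps\eta\beta/\gamma,\ 1-\eta L_s/\lambda_{\min}(\bD)\}}{\hat b}.
\]
By Proposition~\ref{prop:explicit}(i), it does not exceed $\zeta_\star$.

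Theorems~\ref{thm:cluster}--\ref{thm:plq} also hold under the hypotheses of that
lemma, for every $\bM$ and for the nonquadratic kernels $\hat h$ allowed there.
Indeed, adding a small multiple of $\|\Delta_k\|^2$ to its Lyapunov function
gives \eqref{eq:descent} in the Euclidean norm. In \eqref{eq:safe} and
\eqref{eq:sandwich}, the term $\frac12\|x-y^k\|_{\bP}^2$ becomes the Bregman
distance of $\hat h/\eta-s$, which is strongly convex with Lipschitz gradient.
The proofs after Lemma~\ref{lem:lyap} need nothing more.

Condition (C2) concerns $\mathcal H(x,z)=Q(x)+\delta\|x-z\|^2$. Setting $z=x$
shows that it implies the K{\L} property of $Q$, with the same exponent. If
$\zeta>0$, then $\delta>0$, and the points $(x^\star,z)$ show that $\mathcal H$
cannot have exponent $0$. Hence we recover every conclusion of
\cite[Theorems~3.2 and~3.3]{ZWYP}.
\end{remark}

\subsection{Periodic Orbits and the Critical Extrapolation Parameter}
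We now fix all scalar inputs of the algorithm other than $\zeta$, together with a
number $\sigma\ge0$ such that $\tau_{\min}(\sigma+\beta)<1$. An \emph{instance}
is a choice of $n$, $s$, $r$, $\bD$, and $x^0$ satisfying
Assumptions~\ref{ass:par} and~\ref{ass:sigma}. In each instance constructed
below, $s$ is a least-squares loss, $r$ is PLQ with compact domain, and $\bD$ is
a multiple of $I$ with $\eta<\lambda_{\min}(\bD)/L_s$. These instances therefore
satisfy the standing assumptions of \cite{ZWYP}, as well as (C1) and (C2).

\begin{theorem}[Periodic orbits]\label{thm:cycle}
In each of the following cases, there is an instance in $\R^5$ on which $\{x^k\}$
is periodic, nonconstant, and passes through a noncritical point.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:R} holds and $\zeta_c<\zeta<1$.
\item[(ii)] A number $L>\sigma$ satisfies $\eta L<1$ and
$\tau_{\min}\le1/(L+\beta)$, and
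\[
\sqrt{a/c}<\zeta<\frac32-\frac1{2c},\qquad c:=\min\{1,\eta(L+\beta)/\gamma\}.
\]
In this case the instance has $\bD=I$ and $L_s=L$.
\end{enumerate}
\end{theorem}

The orbit descends along a line by dogleg steps of growing length. It then uses
its momentum to climb slightly above its initial height, and it returns along a
semicircle. Two further coordinates control the tests \eqref{eq:accept}, and a
fifth neutralizes the trial $\mu=1$.

\begin{proof}
Steps 1--6 prove (i), and Step 7 adapts them to (ii). Constants are fixed in the
order in which they appear.

\smallskip\noindent\emph{Step 1: Constants.}
Let $t:=t_c$, $\chi:=1-t/a$, $\lambda:=\chi/\zeta$, and
$h:=a(1-\chi)^2-b\chi^2$. The last relation in \eqref{eq:tfacts} gives $h>0$. The
middle one reads $\zeta_c^{-2}=b/t+1/\chi$, and it gives
$h=t(1-\chi^2/\zeta_c^2)$. Hence $0<\lambda<1$ and $h<t(1-\lambda^2)$. Put
\[
\varrho:=\max\bigl\{\zeta,\sqrt{t/(1-t)}\bigr\},\qquad
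S:=\frac{2\zeta\varrho-\varrho^2}{1-\varrho^2}.
\]
Then $\zeta\le\varrho<\min\{1,2\zeta\}$ and $S>t$. Indeed, if
$\varrho^2=t/(1-t)$, then replacing $\zeta$ by $\zeta_c$ in $S$ gives exactly
$t$. Otherwise $S>\zeta^2>t$. Choose $c<\ell<1$ with
\[
cS>t,\qquad c>b,\qquad \zeta+\frac1{2c}<\frac32,
\]
and then $\delta>0$ with
\begin{equation}\label{eq:delta}
h+3\delta<t(1-\lambda^2),\quad b+3\delta<c,\quad \delta<2\chi b,\quad
2\delta<\gamma b(1-\chi)^2.
\end{equation}
Choose $\sigma<\sigma'<L$ such that $\tau_{\min}\le\bar\tau=1/(L+\beta)$ and
$\eta(L+\beta)/\gamma<b+\delta$.

Let $\hat e(\mu,\tau)\in\R^2$ and $\hat\eta(\mu,\tau)$ be the quantities in
\eqref{eq:local} for the Hessian $\operatorname{Diag}(\sigma',L)$, the gradient
$\hat g:=(1,1)$, and the steplength $\tau\in[\tau_{\min},\bar\tau]$. For $\mu>1$,
the vector $\hat g$ is not an eigenvector of $T_\mu$. Hence
\begin{equation}\label{eq:eg}
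\ip{\hat e(\mu,\tau)}{\hat g}=-\|\hat e(\mu,\tau)\|^2<0,
\quad\text{uniformly in $\tau$ and }\mu\in\mathcal T\setminus\{1\}.
\end{equation}
Write $\hat e_\mu$ and $\hat\eta_\mu$ for the values at $\tau=\bar\tau$. For
$\mu=2$ they do not depend on $\tau$. The vector $T_{3/2}\hat g$ lies strictly
inside the acute angle between $\hat g$ and $T_2\hat g$, and
$\hat e_\mu\perp T_\mu\hat g$. So $\hat e_2$ and $\hat e_{3/2}$ are linearly
independent, and $\|\hat e_{3/2}\|\le\|\hat e_2\|$. Since $\hat\eta_2>\bar\tau$,
we can fix an integer $m_0\ge1$ with
$m_0\rho_{\min}(\hat\eta_2-\bar\tau)\ge2\bar\tau$.

\smallskip\noindent\emph{Step 2: A closed path in the plane.}
Take integers $m_0<m<q$ with $m-m_0$ odd. Define
\[
d_0:=0,\qquad d_j:=\lambda^{m-j}\ \ (1\le j\le m),\qquad
d_j:=\varrho^{j-m}\ \ (m\le j\le q).
\]
Let $R:=\frac12\sum_jd_j$ and $X_j:=(-R+d_0+\dots+d_j,\,0)$. Put $u_j:=\zeta d_j$
and $p_j:=d_{j+1}-u_j\ge0$. For $1\le j<m$, we have $u_j=\chi d_{j+1}$ and
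$p_j=(1-\chi)d_{j+1}$. Let $\gamma_j:=0$ for $j<m_0$, and $\gamma_j:=\gamma$
otherwise. Give $X_j$ the height $f_j$, where $f_0:=0$ and
\[
2(f_{j+1}-f_j):=
\begin{cases}
bu_j^2-(1-\gamma_j)bp_j^2-3\delta d_{j+1}^2,&0\le j<m,\\
c_0(u_j^2-p_j^2),&m\le j<q.
\end{cases}
\]
As $m\to\infty$, $-2f_m$ tends to $(h+3\delta)/(1-\lambda^2)<cS$. As
$q\to\infty$, $\sum_{j=m}^{q-1}(u_j^2-p_j^2)$ tends to $S$. So for large $m$, and
then large $q$, some $c_0\in(0,c)$ gives $f_q=0$. The heights decrease strictly
up to index $m$ and then increase strictly. Moreover,
\begin{equation}\label{eq:slope}
|f_{j+1}-f_j|<\tfrac c2d_{j+1}^2,\qquad 0\le j<q.
\end{equation}
This has the following consequence.
\begin{itemize}
\item[(M)] If $Y$ lies on the first axis and $\kappa\ge c$, then
$f_i+\frac\kappa2\|X_i-Y\|^2$ increases strictly as $X_i$ moves away from $Y$ on
either side.
\end{itemize}

Now take a large integer $J$, and put $\phi:=\pi/J$ and $N:=q-1+J$. Discard the
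point $X_q=(R,0)$ and define instead
\[
X_{q-1+i}:=R(\cos i\phi,\sin i\phi),\qquad
f_{q-1+i}:=\tfrac12(R\phi)^2(J-i),\qquad 1\le i\le J.
\]
Thus $X_N=X_0$ and $f_N=f_0$. The indices $-1$ and $N+1$ also denote this point.
For $0\le j\le N$, let
\[
Y_j:=X_j+\zeta(X_j-X_{j-1}),\qquad
F_j^\kappa(X_i):=f_i+\tfrac\kappa2\|X_i-Y_j\|^2.
\]
We claim that the following hold if $q$, and then $J$, is large.
\begin{itemize}
\item[(P1)] If $j<m$, every $X_i\ne X_{j+1}$ with $f_i\le f_{j+1}$ satisfies
$F_j^1(X_i)>F_j^1(X_{j+1})$.
\item[(P2)] If $j\ge m$ and $c\le\kappa\le1$, then $X_{j+1}$ is the unique
minimizer of $F_j^\kappa$.
\end{itemize}
The points in (P1) lie on the axis beyond $X_{j+1}$, so (M) proves (P1).

Consider (P2) for $m\le j\le q-2$. The point $Y_j$ lies between $X_j$ and
$X_{j+1}$, and
\[
F_j^\kappa(X_{j+1})-F_j^\kappa(X_j)=\tfrac12(c_0-\kappa)(u_j^2-p_j^2)<0.
\]
By (M), $X_{j+1}$ is the unique minimizer among the original points of the axis.
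A point of the arc has nonnegative height and is no closer to $Y_j$ than the
nearer of $(\pm R,0)$. This proves (P2) for these $j$.

Let $j\ge q-1$. We first exclude $X_1,\dots,X_{q-1}$ by letting $J\to\infty$. For
$j\in\{q-1,q\}$, the point $X_{j+1}$ tends to $(R,0)$ and its height tends to
zero. Also $Y_{q-1}$ is unchanged, and $Y_q\to(R+\zeta d_q,0)$. The preceding
computation and (M) give strict inequalities in the limit. For $j>q$, both
$F_j^\kappa(X_{j+1})$ and $\|Y_j\|-R$ tend to zero uniformly. On the other hand,
\eqref{eq:slope} gives $f_i+\frac c2(R-\|X_i\|)^2>0$ for $1\le i<q$.

It remains to compare points of the arc. Write $j=q-1+i$. For $i\ge1$, the point
$Y_j$ has polar radius $R(1+o(1))$ and polar angle $(i+\zeta+o(1))\phi$. The
errors are uniformly small if $q$, and then $J$, is large, because $d_q\to0$. At
the arc point of angle $(i+l)\phi$, with $l$ bounded, $F_j^\kappa$ therefore
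equals a constant plus
\[
\tfrac12(R\phi)^2\bigl[\kappa(l-\zeta)^2-l+o(1)\bigr].
\]
Large $|l|$ is excluded by the inequality $1-\cos x\ge2x^2/\pi^2$ on
$[-\pi,\pi]$. The parabola has its vertex at
$\zeta+1/(2\kappa)\in(\frac12,\frac32)$. So the minimizer is $l=1$, except for
$j=N$, where only $l\le0$ is available and the minimizer is $l=0$. For $i=0$, the
angle of $Y_j$ is zero, the vertex is at $1/(2\kappa)<\frac32$, and only $l\ge1$
is available. The minimizer is again $l=1$. This proves (P2).

\smallskip\noindent\emph{Step 3: Control coordinates.}
For $0\le j<m$, let $\mu_j:=3/2$ if $j-m_0$ is positive and odd, and $\mu_j:=2$
otherwise. Thus $\mu_{m-1}=2$. Put $\xi_{-1}=\xi_0:=0\in\R^2$. For $j<m-1$,
define $\xi_{j+1}$ by the two equations
\begin{equation}\label{eq:xi}
\ip{\hat e_\mu}{\xi_{j+1}-\xi_j}
=\delta d_{j+1}^2-\tfrac12\gamma_jbp_j^2\,\mathbf 1_{\{\mu=\mu_j\}},
\qquad\mu\in\{2,\tfrac32\}.
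\end{equation}
Let $\xi_m-\xi_{m-1}$ be the multiple of $\hat g$ that satisfies \eqref{eq:xi}
for $\mu=2$. It is a positive multiple, by \eqref{eq:delta} and \eqref{eq:eg}.
Since $\|\hat e_{3/2}\|\le\|\hat e_2\|$, the corresponding increment for
$\mu=3/2$ lies between that for $\mu=2$ and zero.

Fix $j<m$ and $\kappa\in[b,b+\delta)$, and write
$z_i:=\ip{\hat e_{\mu_j}}{\xi_i}$. For $0\le i<m$, the definitions and $h>0$ give
\[
b(u_i^2-p_i^2)-\delta d_{i+1}^2\le2(f_{i+1}-f_i+z_{i+1}-z_i)<0,
\]
with equality on the left for $i=j$. Let $I_i$ be twice the increment of
$F_j^\kappa(X_i)+z_i$ from $i$ to $i+1$. For $i<j$ the distance to $Y_j$
decreases, so $I_i<0$. Moreover,
\[
I_j=(\kappa-b)(p_j^2-u_j^2)-\delta d_{j+1}^2<0,\qquad
I_i\ge\bigl(\kappa-b(1-2\chi)-\delta\bigr)d_{i+1}^2>0\quad(i>j).
\]
This proves the first of the next two statements. The second follows from
\eqref{eq:xi} and \eqref{eq:delta}.
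\begin{itemize}
\item[(P3)] The unique minimizer of $F_j^\kappa(X_i)+z_i$ over $0\le i\le m$ is
$i=j+1$.
\item[(P4)] We have $z_j-z_{j-1}=\delta d_j^2$ and
\[
z_{j+1}-z_j-\zeta(z_j-z_{j-1})+\tfrac12\gamma\kappa p_j^2
\ge\delta(d_{j+1}^2-\zeta d_j^2)>0.
\]
If $\mu_j=3/2$, then $\ip{\hat e_2}{\xi_j-\xi_{j-1}}<0$.
\end{itemize}

\smallskip\noindent\emph{Step 4: The instance.}
Let $Z$, $K$, and $\Gamma$ be large, chosen in this order. Put $\xi_j:=-K\hat g$
for $m<j<N$, and $\xi_N=\xi_{N+1}:=0$. On $\R^2\times\R^2\times\R$, let
\[
\bM:=\operatorname{Diag}(0,0,\sigma',L,L),\qquad \Theta:=L/\ell,\qquad
\bD:=\eta\Theta I.
\]
Let $s$ be a least-squares loss with Hessian $\bM$ and
$\nabla s(0)=\Gamma\Theta(0,\hat g,0)$. Fix $f_*>\max_jf_j$, and define
\[
\bx_j:=(X_j,\xi_j/\Gamma,0),\quad \bx_*:=(0,-K\hat g/\Gamma,Z),\qquad
Q(\bx_j):=\Theta f_j,\quad Q(\bx_*):=\Theta f_*.
\]
Let $r:=Q-s$ at these points and $r:=+\infty$ elsewhere. Start at $x^0=\bx_0$.

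We say that the algorithm is in state $j$ if $(x^k,x^{k-1})=(\bx_j,\bx_{j-1})$.
Put $\xi_j':=\xi_j+\zeta(\xi_j-\xi_{j-1})$. In state $j$, the vector
$g_k/(\Gamma\Theta)$ tends to $(0,\hat g,0)$ as $\Gamma\to\infty$. The quantities
$e_\mu$ and $\eta_\mu$ are continuous in $g_k$ and homogeneous of degrees one and
zero. Write $\hat e=\hat e(\mu,\tau_k)$ and
$\kappa=\eta/(\gamma\hat\eta(\mu,\tau_k))$. Uniformly in $\mu$ and $\tau_k$, the
objective \eqref{eq:dog} divided by $\Theta$ tends to
\begin{align*}
&F_j^\kappa(X_i)+\ip{\hat e}{\xi_i-\xi_j'}&&\text{at }\bx_i,\\
&f_*+\tfrac\kappa2\|Y_j\|^2+\tfrac12(\kappa-\ell)Z^2
+\ip{\hat e}{-K\hat g-\xi_j'}&&\text{at }\bx_*.
\end{align*}
The safeguard objective has the same limit with $\kappa=1$ and $\hat e=0$. For
the candidate $\bx_i$, the tests \eqref{eq:accept} become
\[
\ip{\hat e}{\xi_i-\xi_j'}+\tfrac12\gamma\kappa\|X_i-Y_j\|^2\ge0,\qquad
\ip{\hat e}{\xi_j-\xi_{j-1}}\ge0.
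\]
In state $0$ the sign test holds exactly, since $\Delta_k=0$. Every other
comparison below is strict. There are finitely many points and $\tau_k$ ranges
over a compact interval, so all these comparisons persist for large finite
$\Gamma$.

Since $c<\ell<1$, we can choose $Z$ so that $\bx_*$ is never the safeguard
candidate, but is the unique dogleg candidate when $\mu=1$ and $\kappa\le c$. By
\eqref{eq:eg}, we can then choose $K$ so that, for $\mu>1$, the dogleg candidate
is always among $\bx_0,\dots,\bx_m$. We also take $K$ so large that this
candidate fails the majorization test in the states $m<j<N$. This is possible
because $\ip{\hat e}{\xi_j'}\to+\infty$ in those states as $K\to\infty$.

\smallskip\noindent\emph{Step 5: The orbit.}
Suppose for now that the test \eqref{eq:curv} always fails, so that
$\tau_k^{\rm BB}=\tau_{k-1}$. We show that $x^{k+1}=\bx_{j+1}$ in state $j$.

Let $j<m$, and assume that $\tau_k=\bar\tau$ if $j\ge m_0$. By
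Lemma~\ref{lem:step} and the choice of $L$, the trial $\mu_j$ has
$\kappa\in[b,b+\delta)$. If $\mu_j=3/2$, the earlier trial $\mu=2$ fails the sign
test by (P4). The trial $\mu_j$ produces $\bx_{j+1}$ by (P3), and it is accepted
by (P4). By (P1), the safeguard candidate is $\bx_{j+1}$ or has a larger
objective value. Hence $x^{k+1}=\bx_{j+1}$.

We now justify the assumption on $\tau_k$. For large $\Gamma$, \eqref{eq:tau}
shows that each accepted trial $\mu=2$ gives
\[
\tau_{k+1}\ge\min\bigl\{\bar\tau,\
\tau_k+\tfrac12\rho_{\min}(\hat\eta_2-\bar\tau)\bigr\}.
\]
So the steplength equals $\bar\tau$ in state $m_0$, whatever its value in state
$0$. It keeps this value up to state $m$, because the stored steplengths are then
at least $\bar\tau$.

Let $j\ge m$. By (P2), $v^{k+1}=\bx_{j+1}$. Every trial $\mu>1$ is rejected. For
$m<j<N$, this follows from the choice of $K$. For $j\in\{m,N\}$, the difference
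$\xi_j-\xi_{j-1}$ is a positive multiple of $\hat g$, so the sign test fails by
\eqref{eq:eg}. It remains to consider $\mu=1$, for which $\hat e=0$. If
$\kappa\le c$, the candidate is $\bx_*$. If $\kappa\ge c$, every $X_i\ne X_{j+1}$
with $f_i\le f_{j+1}$ satisfies $F_j^\kappa(X_i)>F_j^\kappa(X_{j+1})$. This is
(P2) for $\kappa\le1$. For $\kappa>1$, it follows from (P2) and the identity
$F_j^\kappa(X_i)=\kappa F_j^1(X_i)-(\kappa-1)f_i$. In all cases the candidate is
$\bx_{j+1}$ or has a larger objective value. Hence $x^{k+1}=\bx_{j+1}$.

State $N+1$ is state $0$, so the orbit has period $N+1$.

\smallskip\noindent\emph{Step 6: A noncritical point, and the BB test.}
Let $\mathbf e$ be the first coordinate vector. Add to $\operatorname{dom}r$ a
short segment $\{\bx_1+\alpha\mathbf e:0\le\alpha\le\alpha_0\}$, on which
\[
Q(\bx_1+\alpha\mathbf e):=\Theta\bigl(f_1-\tfrac12\min\{b,1\}d_1\alpha\bigr).
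\]
In state $0$, the objectives \eqref{eq:safe} and \eqref{eq:dog} increase strictly
along this segment. In the other states, $\bx_1$ enters only strict comparisons.
So the orbit is unchanged for small $\alpha_0$. Near $\bx_1$, the function $Q$ is
convex and $\bx_1$ is not a minimizer. Hence $0\notin\partial Q(\bx_1)$.

Finally, replace $s$ and $r$ by $\upsilon^2s(\cdot/\upsilon)$ and
$\upsilon^2r(\cdot/\upsilon)$, and $x^0$ by $\upsilon x^0$. This multiplies the
orbit by $\upsilon$ and preserves $\bM$, all steplengths, and all comparisons
above. The left-hand side of \eqref{eq:curv} takes finitely many values on the
orbit, and it is multiplied by $\upsilon^2$. For small $\upsilon>0$ the test
therefore always fails, as was supposed in Step~5. This proves (i).

\smallskip\noindent\emph{Step 7: Case (ii).}
Use the given $c$ and $L$. Take $\ell:=\eta L$, so that $\bD=I$, and take
$m_0:=0$, $m:=1$, $d_1:=1$, and $\varrho:=\zeta$. Choose $\delta$ with
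$a+3\delta<c\zeta^2$ and $2\delta<\gamma b$. Then
$-2f_1=a+3\delta<\min\{c,cS\}$. Together with $\zeta+1/(2c)<3/2$, this is all
that Step~2 needs. Take $\sigma'$ close to $\sigma$, and $\hat g=(1,\nu)$ with
$\nu>0$ small, so that $\eta/(\gamma\hat\eta_2)<b+\delta$. Step~3 now involves
only $i=j=0$ and $\mu_0=2$. The trial $\mu=1$ always has
$\kappa=\eta/(\gamma\tau_k)\ge c$, so the point $\bx_*$ is omitted. No further
information on $\tau_k$ is needed. The remaining arguments of Steps 4--6 apply
unchanged.
\end{proof}

When $\bar b>1$, the threshold $\zeta_\star$ depends on the problem through
$1-\ell$. Some such dependence is unavoidable.

\begin{proposition}[Failure for long safeguard steps]\label{prop:six}
If $\eta>\gamma\tau_{\min}$, then for every $\zeta\in(0,1)$ there is an instance
in $\R^2$ on which $\{x^k\}$ is eventually periodic with period six.
\end{proposition}

\begin{proof}
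Let $L:=1/\tau_{\min}-\beta$, $s(x):=\frac L2x_1^2$, $\Theta:=L/\ell$, and
$\bD:=\eta\Theta I$, with $\ell<1$ to be chosen. Then $\tau_k=\tau_{\min}$ for
all $k$. Whenever $g_k\ne0$, we have $e_\mu=0$ and $\kappa_\mu=\bar b>1$. With
$p=x-y^k$, the safeguard and dogleg objectives divided by $\Theta$ are
\[
Q(x)/\Theta+\tfrac12\bigl[(1-\ell)p_1^2+p_2^2\bigr]\quad\text{and}\quad
Q(x)/\Theta+\tfrac12\bigl[(\bar b-\ell)p_1^2+\bar bp_2^2\bigr].
\]
Put $\alpha_1:=1-\zeta-\zeta^2$, $\alpha_2:=1+\zeta-\zeta^2$, and
$\alpha_3:=1+\zeta+\zeta^2$, so that $|\alpha_1|<\alpha_2<\alpha_3$. Let
$\operatorname{dom}r:=\{\pm U,\pm V,\pm W,O\}$, where
\[
U:=(Z\alpha_2,\alpha_1),\quad V:=(Z\alpha_3,\alpha_2),\quad
W:=(-Z\alpha_1,\alpha_3),\quad O:=(Z\alpha_3,\alpha_3).
\]
Let $Q/\Theta$ equal $0$ at $\pm U$, $2h$ at $\pm V$, and $h$ at $\pm W$. Take
$Z$ large, and then $1-\ell$ and $h>0$ small. Take $Q(O)$ so large that $O$ is
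never a candidate. In each row below, the dogleg candidate is then the one among
$\pm U,\pm V,\pm W$ nearest to $y^k$ in the first coordinate. The safeguard
candidate is the nearest in the second coordinate.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(x^{k-1},x^k)$&$y^k$&$\tilde x$&$v^{k+1}$&$x^{k+1}$\\
\midrule
$(O,O)$&$O$&$V$&$W$&$W$\\
$(O,W)$&$(-Z\alpha_2,\alpha_3)$&$-U$&$W$&$-U$\\
$(-W,U)$&$V$&$V$&$V$&$V$\\
$(U,V)$&$(Z\alpha_3+2Z\zeta^3,\alpha_3)$&$V$&$W$&$W$\\
$(V,W)$&$(-Z\alpha_2,\alpha_3+2\zeta^3)$&$-U$&$W$&$-U$\\
\bottomrule
\end{tabular}
\end{center}
In every row $g_k\ne0$. In the second and fifth rows $p_1=0$, so the dogleg
candidate is accepted. The last three rows also hold with all signs reversed.
From $x^0=O$, the iterates therefore repeat $W,-U,-V,-W,U,V$.
\end{proof}

Call $\zeta$ \emph{safe} if, on every instance with semialgebraic $r$, every
bounded sequence generated by SHBB-PDOME has finite length and converges to a
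critical point.

\begin{theorem}[Critical extrapolation parameter]\label{thm:critical}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:R} holds, for example that
$\eta\le(1-\sqrt{1-\gamma})\tau_{\min}$. Then every $\zeta<\zeta_c$ is safe and
no $\zeta>\zeta_c$ is safe. In particular, $\zeta_\star=\zeta_c$.
\item[(ii)] If $\eta>\gamma\tau_{\min}$, then only $\zeta=0$ is safe.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $\zeta<\zeta_\star$ is safe by Theorem~\ref{thm:length}. Part (i) now
follows from Proposition~\ref{prop:explicit}(ii) and Theorem~\ref{thm:cycle}(i).
Part (ii) follows from Proposition~\ref{prop:six}, since $\zeta_\star>0$ on every
instance.
\end{proof}

\begin{remark}[The Euclidean metric]
Restrict attention to instances with $\bD=I$ and a given $L_s>\sigma$. Suppose
that $\eta(L_s+\beta)\ge\gamma$ and $1-\eta L_s\ge a$.
Proposition~\ref{prop:explicit}(i) gives convergence for
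$\zeta<\sqrt a/(\sqrt a+\sqrt{1+4b})$, and Theorem~\ref{thm:cycle}(ii) gives
periodic orbits for $\sqrt a<\zeta<1$. The ratio of these bounds tends to one as
$b\to0$, that is, for ill-conditioned problems with small $\beta$.
\end{remark}

\section{Experimental Parameters}\label{sec:exp}
We report no new computations. We evaluate our bounds at the parameters of the
three experiments in \cite[Section~4]{ZWYP}, all of which use $\eta=0.99/L_s$.

\subsection{Nonconvex Sparse Recovery}
The sensing matrix has orthonormal rows, so $\sigma=L_s=1$. The inputs are
$\gamma=0.998$, $\beta=0.1$, and $\zeta=0.02$. By \eqref{eq:old}, the earlier
analysis requires $\zeta<0.0135$ for every admissible $\tau_{\min}$. It also
requires $\lambda_{\min}(\bD)>0.99$. If $\lambda_{\min}(\bD)\ge0.991$, then
$A>10^{-3}$ and $B<2.191$ in Proposition~\ref{prop:explicit}(i), so
$\zeta_\star>0.0209$. Theorem~\ref{thm:plq} then gives linear convergence from
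every starting point for the published parameters.

\subsection{Nonconvex Sparse Approximation}
The $\ell_{1/2}$ objective is coercive and semialgebraic, so
Theorems~\ref{thm:length} and~\ref{thm:rates} apply whenever $\zeta<\zeta_\star$.
The published inputs are $\gamma=0.995$, $\beta=10^{-6}$, and $\zeta=0.045$. For
$L_s\ge1$, Theorem~\ref{thm:cycle}(ii) yields a periodic orbit with these inputs
as soon as $(\sigma+\beta)/(L_s+\beta)<0.405$. The regularizer in that example is
not the $\ell_{1/2}$ penalty. The example shows that a guarantee for these inputs
must then use further structure of the problem.

\subsection{Robust Principal Component Analysis}
Here $\sigma=L_s=2$, $\bD=I$, $\gamma=0.998$, $\beta=10^{-6}$, and
$\tau_{\min}=0.005$. The bound \eqref{eq:old} is below $3.2\times10^{-6}$.
Proposition~\ref{prop:explicit}(i) has $A>0.00198$ and $B<2.083$, so
$\zeta_\star>0.029$. For every $\zeta\le0.029$, the iterates either tend to
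infinity in norm or have finite length and converge to a critical point.

\section{Conclusion}\label{sec:conc}
The finite-length and rate theorems for SHBB-PDOME need no assumption on the
gradient mismatch or on ratios of steps. For PLQ regularizers they need no
boundedness assumption either. The restriction on the extrapolation parameter, in
contrast, cannot be removed. Under \eqref{eq:R} its exact value is
\eqref{eq:zc}, and beyond this value even criticality of cluster points fails.

We have not settled the endpoint $\zeta=\zeta_c$. Nor have we found the exact
threshold in the part of the window $1-\sqrt{1-\gamma}<\eta/\tau_{\min}\le\gamma$
where \eqref{eq:R} fails, or its exact dependence on $1-\ell$ when
$\eta>\gamma\tau_{\min}$. In these two regimes, $\zeta<\zeta_\star$ is proved to
be sufficient only.

\end{document}
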